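# Global Convergence of the Inexact Relaxed Generalized Newton Method with a Fixed Relaxation When $\sigma_{\max}(B)<\sigma_{\min}(A)$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Yu, Zhang and Yuan for the inexact relaxed generalized Newton (IRGN) method applied to $Ax+B|x|=b$ requires $s=\|A^{-1}\|\|B\|<1/3$, and it becomes more restrictive as the relaxation matrix $\Omega$ grows. We prove that the fixed choice $\Omega=4A$ gives global R-linear convergence for every $s<1$ and every tolerance $\theta\le\frac14\sqrt{1-s^2}$. Similar results hold for sufficiently large scalar $\Omega$ when all eigenvalues of the symmetric part of $A$ exceed $\|B\|$. With exact solves and $\Omega=\omega A$, $\omega>3$, the method converges R-linearly on every solvable equation with $\|A^{-1}B\|\le1$. Examples show that the bound $1$ cannot be raised, that the tolerance has the optimal order as $s\to1$, and that no $\omega\in[0,1)$ suffices.

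**Key words:** *generalized absolute value equations, relaxed generalized Newton method, inexact, global convergence, integral quadratic constraint*

**Mathematics Subject Classification:** *65H10, 65F10, 90C33*

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we study the generalized absolute value equations (GAVE)
$$F(x):=Ax+B|x|-b=0, \tag{1.1}$$
where the absolute value is taken entrywise. The case $B=-I$ is known as the absolute value equations (AVE). Every linear complementarity problem (LCP) can be written in the form (1.1); the survey [7] describes further applications. A standard solvability criterion is the following.

**Lemma 1.1** ([17]). *When $\sigma_{\max}(B)<\sigma_{\min}(A)$, the GAVE (1.1) has exactly one solution for each $b$.*

Let $D(x)=\mathbf{diag}(\mathbf{sign}(x))$, with $\mathbf{sign}(0)=0$. The generalized Newton (GN) method solves $[A+BD(x^k)]x^{k+1}=b$ at each step. For the AVE, Mangasarian [10] proved global convergence when $\|A^{-1}\|<1/4$. The constant was raised to $1/3$ in [1, 5], and Guo [6] obtained the condition $\rho(|A^{-1}|)<1/3$. Results for other norms and for structured matrices appear in [6, 12]. The GN method can cycle under the hypothesis of Lemma 1.1 [5].

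Li [9] added the identity to the Newton matrix. Yu, Zhang and Yuan [19] added a positive semi-definite matrix $\Omega$, which gives the relaxed generalized Newton (RGN) method. (A different scheme has the same name in [3].) They also introduced an inexact version, the IRGN method, with a relative tolerance $\theta$. Their main result [19, Theorem 3.3] gives linear convergence provided that
$$\sigma_{\min}(A)>\theta\big(\|A\|+3\|B\|+2\|\Omega\|\big)+3\|B\|+2\|\Omega\|. \tag{1.2}$$
This forces $\|A^{-1}\|\|B\|<1/3$ and $\theta<1/\mathrm{cond}(A)$. Moreover, (1.2) is weakest at $\Omega=0$, so it shows no benefit from relaxation.

Larger classes of equations can be handled by other methods. These include the Picard and Douglas–Rachford iterations [4, 14], smoothing with a line search [2], and, for monotone equations, methods with projection steps [16, 18]. We show that the RGN iteration reaches the whole range of Lemma 1.1 with full steps and a relaxation parameter that does not depend on the data. Our results are as follows.

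- If $s=\|A^{-1}\|\|B\|<1$, the IRGN method with $\Omega=\omega A$, $\omega\ge3$, converges for all $\theta$ below an explicit positive bound that depends only on $s$ and $\omega$. There are analogues for scalar $\Omega$ when the eigenvalues of the symmetric part of $A$ exceed $\|B\|$ (Theorem 3.4).
- This follows from a criterion for general $\Omega$ (Theorem 3.3), which also holds whenever (1.2) does (Corollary 3.6).
- The exact method with $\Omega=\omega A$, $\omega>3$, converges whenever $\|A^{-1}B\|\le1$ and a solution exists (Theorem 2.3). This includes every solvable monotone LCP.

Condition (1.2) comes from a one-step contraction estimate, which gives Q-linear convergence. We instead bound the total effect of the sign changes along a trajectory, and obtain R-linear convergence. The framework is the multiplier method of control theory [11, 20], applied to optimization algorithms in [8]. The inequalities of [15, 20] concern memoryless nonlinearities, whereas the Newton term $D(x^{k-1})x^k$ is discontinuous and involves two iterates. Our main new tool is an inequality for this term, Lemma 2.2.

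Section 2 states the methods, proves this inequality and treats the exact iteration. Section 3 treats the inexact iteration. Section 4 contains examples on sharpness, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, and $t_+=\max\{t,0\}$. For a sequence of vectors $u=\{u^k\}$ we put $\|u\|_N=(\sum_{k=1}^N\|u^k\|^2)^{1/2}$. Convergence is R-linear if the errors are bounded by a geometric sequence tending to zero.

## 2 The RGN and IRGN Iterative Methods

We use the iterations of [19], except that $\Omega$ may be any real matrix. This allows $\Omega=\omega A$ when $A$ is not positive semi-definite. Our hypotheses will always imply that the coefficient matrices are nonsingular.

**Algorithm 2.1 (RGN).** Choose $\Omega\in\mathbb R^{n\times n}$ and $x^0\in\mathbb R^n$. For $k=1,2,\dots$, solve
$$[A+\Omega+BD(x^{k-1})]x^k=\Omega x^{k-1}+b. \tag{2.1}$$

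For an arbitrary sequence $\{x^k\}_{k\ge0}$, set $d^0=\eta^0=0$, $y^0=|x^0|$ and
$$d^k=x^k-x^{k-1},\qquad y^k=D(x^{k-1})x^k,\qquad \eta^k=|x^k|-y^k\qquad(k\ge1).$$
Call $k\ge 1$ a *crossing* of coordinate $i$ if $x_i^k\ne0$ and $x_i^{k-1}x_i^k\le0$. Then $\eta_i^k=0$ unless $k$ is a crossing, and always
$$0\le\eta_i^k\le2|d_i^k|. \tag{2.2}$$
Given $q\in[0,1)$, define filtered increments by $\xi^0=\zeta^0=\delta^0=0$ and
$$\xi^k=q\xi^{k-1}+d^k,\qquad \zeta^k=q\zeta^{k-1}+y^k-y^{k-1},\qquad \delta^k=\xi^k-\xi^{k-1}. \tag{2.3}$$
Relaxation enters through the identity
$$\|u+\omega(u-u')\|^2=\|u\|^2+\omega(\|u\|^2-\|u'\|^2)+\omega(\omega+1)\|u-u'\|^2. \tag{2.4}$$
The next lemma shows that, for $\omega=3$, the last term in (2.4) compensates for all the crossings.

**Lemma 2.2.** *Let $q=2/3$. For every sequence $\{x^k\}$ in $\mathbb R^n$ and every $N\ge1$,*
$$\|\zeta\|_N^2\le\|\xi\|_N^2+12\|\delta\|_N^2\le\|\xi+3\delta\|_N^2 .$$

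*Proof.* The second inequality follows by summing (2.4) with $\omega=3$. The first is additive over coordinates, so we take $n=1$ and write the iteration index as a subscript. Define the averages
$$v_0=x_0,\quad w_0=y_0,\qquad v_k=\tfrac23v_{k-1}+\tfrac13x_k,\quad w_k=\tfrac23w_{k-1}+\tfrac13y_k .$$
By induction, $\xi_k=x_k-v_{k-1}$ and $\zeta_k=y_k-w_{k-1}$ for $k\ge1$. Hence
$$v_k=v_{k-1}+\tfrac13\xi_k=x_k-\tfrac23\xi_k. \tag{2.5}$$
Put
$$Q_k=v_k^2-w_k^2,\qquad \epsilon_k=\tfrac12(|v_k|-w_k)_+,\qquad \psi_k=|v_k|+\tfrac23|\xi_k| ,$$
so that $Q_0=\epsilon_0=0$.

*Step 1.* We have $v_k^2=\frac23v_{k-1}^2+\frac13x_k^2-\frac29\xi_k^2$, and the same identity holds for $w,y,\zeta$. Since $y_k^2\le x_k^2$, subtraction gives
$$\zeta_k^2-\xi_k^2\le\tfrac92Q_k-3Q_{k-1}.$$
Also $Q_k\le4\epsilon_k(|v_k|-\epsilon_k)$. Indeed, this is an equality if $w_k<|v_k|$, and otherwise it reads $Q_k\le0$. Summing over $k$, we obtain
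$$\sum_{k=1}^N(\zeta_k^2-\xi_k^2)\le\tfrac92Q_N+\tfrac32\sum_{k=0}^{N-1}Q_k\le18\epsilon_N\psi_N+6\sum_{k=0}^{N-1}\epsilon_k(|v_k|-\epsilon_k). \tag{2.6}$$

*Step 2.* The recursion for $w_k$ gives
$$\epsilon_k\le\tfrac23\epsilon_{k-1}+g_k,\qquad g_k:=\tfrac12\big(|v_k|-\tfrac23|v_{k-1}|-\tfrac13y_k\big)_+ .$$
We claim that
$$g_k\psi_k\le\tfrac13\delta_k^2. \tag{2.7}$$
If $y_k=|x_k|$, then $g_k=0$ by the triangle inequality. Otherwise $k$ is a crossing. Replacing the sequence by its negative leaves (2.7) unchanged, so assume $t:=x_k>0\ge x_{k-1}$, and write $v=v_k$. From
$$y_k\ge-t,\qquad |v|-\tfrac23|v_{k-1}|\le\tfrac t3,\qquad -\tfrac23|v_{k-1}|\le\tfrac23v_{k-1}=v-\tfrac t3$$
we get $g_k\le\min\{t/3,v_+\}$. We may therefore assume $v>0$.

By (2.5), $\xi_k=\frac32(t-v)$ and $\psi_k=v+|t-v|$. Since $t\le d_k=\frac13\xi_k+\frac23\delta_k$, we have $\delta_k\ge\frac34(t+v)$. It remains to check that $g_k\psi_k\le\frac3{16}(t+v)^2$.

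- If $v\le t/3$, then $g_k\psi_k\le tv$, and $3(t+v)^2-16tv=(3t-v)(t-3v)\ge0$.
- If $t/3\le v\le t$, then $g_k\psi_k\le t^2/3$, and $t+v\ge4t/3$.
- If $v\ge t$, then $g_k\psi_k\le t(2v-t)/3\le(t+v)^2/9$, because $(t+v)^2-3t(2v-t)=(2t-v)^2$.

This proves (2.7).

*Step 3.* By (2.5), $\psi_k\le|v_{k-1}|+|\xi_k|\le|v_{k-1}|+|\xi_{k-1}|+|\delta_k|$. Together with Step 2, this gives
$$\begin{aligned}18\epsilon_k\psi_k&\le12\epsilon_{k-1}\big(|v_{k-1}|+|\xi_{k-1}|+|\delta_k|\big)+6\delta_k^2\\&=18\epsilon_{k-1}\psi_{k-1}-6\epsilon_{k-1}|v_{k-1}|+12\epsilon_{k-1}|\delta_k|+6\delta_k^2\\&\le18\epsilon_{k-1}\psi_{k-1}-6\epsilon_{k-1}(|v_{k-1}|-\epsilon_{k-1})+12\delta_k^2 .\end{aligned}$$
Summation over $k=1,\dots,N$ bounds the right side of (2.6) by $12\sum_{k=1}^N\delta_k^2$. □

**Theorem 2.3.** *Let $A$ be nonsingular with $\|A^{-1}B\|\le1$, and suppose that the GAVE (1.1) has a solution. Let $\Omega=\omega A$ with $\omega>3$. Then Algorithm 2.1 is well defined and, from every starting point, converges R-linearly to a solution.*

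*Proof.* Put $S=A^{-1}B$, $\Phi=A^{-1}F$, $f_k=\|\Phi(x^k)\|$ and $q=2/3$. Let $X^*$ be the solution set. The letter $C$ denotes constants depending only on $n$ and $\omega$.

The singular values of $(1+\omega)I+SD(x)$ lie in $[\omega,\omega+2]$, so the method is well defined. Since $\Phi(x^{k-1})=-[(1+\omega)I+SD(x^{k-1})]d^k$, we have
$$\omega\|d^k\|\le f_{k-1}\le(\omega+2)\|d^k\|. \tag{2.8}$$

*Step 1: the second differences are square summable.* The vector $x^k+\omega d^k+Sy^k-A^{-1}b$ vanishes for $k\ge1$ and equals $\Phi(x^0)$ for $k=0$. Taking differences and filtering as in (2.3), we find
$$\xi^k+\omega\delta^k+q^{k-1}\Phi(x^0)=-S\zeta^k\qquad(k\ge1).$$
Take squared norms, sum, and apply (2.4) and Lemma 2.2. With $\mu_N=\max_{k\le N}\|\xi^k\|$, the result is
$$\omega\|\xi^N\|^2+(\omega^2+\omega-12)\|\delta\|_N^2\le2f_0\sum_{k=1}^Nq^{k-1}\|\xi^k+\omega\delta^k\|\le6(1+2\omega)f_0\mu_N .$$
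The right side is nondecreasing in $N$, and $\omega^2+\omega>12$. Hence $\mu_N\le Cf_0$ and $\|\delta\|_N\le Cf_0$.

Now $d^k=\xi^k-q\xi^{k-1}$ and $d^k-d^{k-1}=\delta^k-q\delta^{k-1}$. The argument can be restarted at any iterate $x^m$, so with (2.8) it gives
$$f_k\le Cf_m\quad(k\ge m),\qquad\sum_{k\ge m+2}\|d^k-d^{k-1}\|^2\le Cf_m^2. \tag{2.9}$$

*Step 2: comparison with a solution.* Fix $m$, let $x^*\in X^*$ be nearest to $x^m$, and put $e^k=x^k-x^*$. Then $e^k+\omega d^k=-S(y^k-|x^*|)$ for $k\ge1$. Since $|y_i^k|\le|x_i^k|$,
$$(y_i^k-|x_i^*|)^2-(e_i^k)^2\le2|x_i^*|\big(\mathbf{sign}(x_i^*)x_i^k-y_i^k\big)\le2|x_i^*|\eta_i^k .$$
If the middle term is positive, then $k$ is a crossing and $x_i^*x_i^k>0$. In that case $x_i^*x_i^{k-1}\le0$, so $|x_i^*|\le|e_i^{k-1}|$. Summing over $i$ and using (2.4), we obtain
$$\omega(\|e^k\|^2-\|e^{k-1}\|^2)+\omega(\omega+1)\|d^k\|^2\le2\|e^{k-1}\|\|\eta^k\| .$$
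Thus the numbers
$$E_k=\Big(\|e^k\|^2+(\omega+1)\sum_{j=m+1}^k\|d^j\|^2\Big)^{1/2}$$
satisfy $E_k\le E_{k-1}+\|\eta^k\|/\omega$ for $k>m$. By (2.8) and (2.9), $f_{m+N}\le C\|d^j\|$ for $m<j\le m+N$. Therefore
$$\sqrt N\,f_{m+N}\le C\Big(\mathrm{dist}(x^m,X^*)+\sum_{k=m+1}^{m+N}\|\eta^k\|\Big). \tag{2.10}$$

*Step 3: the size of the crossings.* Let $j<j'$ be consecutive crossings of coordinate $i$. Some $l\in(j,j']$ satisfies $d_i^ld_i^j\le0$, since otherwise that coordinate would keep moving away from zero. Hence
$$|d_i^j|\le\sum_{j<k\le j'}|d_i^k-d_i^{k-1}| .$$
For the last crossing in $(m,m+N]$ we use $|d_i^j|\le Cf_m$ instead. Put $V(m,N)^2=\sum_{k=m+2}^{m+N}\|d^k-d^{k-1}\|^2$. By (2.2) and the Cauchy–Schwarz inequality, the sum in (2.10) is at most $C(f_m+\sqrt N\,V(m,N))$. So
$$f_{m+N}\le C\Big(\frac{\mathrm{dist}(x^m,X^*)+f_m}{\sqrt N}+V(m,N)\Big). \tag{2.11}$$
Let $N\to\infty$ and then $m\to\infty$. The series in (2.9) converges, so $f_k\to0$.

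*Step 4: the rate.* By Robinson's theorem [13], for a piecewise affine map $\Phi$ with nonempty zero set $X^*$ there are $\tau,\varepsilon>0$ such that $\mathrm{dist}(x,X^*)\le\tau\|\Phi(x)\|$ whenever $\|\Phi(x)\|\le\varepsilon$. Let $m$ be any index such that $f_k\le\varepsilon$ for all $k\ge m$.

By (2.9), one of the indices $m'=m,m+N,\dots,m+(N-1)N$ satisfies $V(m',N)^2\le Cf_m^2/N$. Applying (2.11) at $m'$ and using (2.9), we get
$$f_{m+N^2}\le Cf_{m'+N}\le C(1+\tau)f_m/\sqrt N .$$
Fix $N$ so that the last expression is at most $f_m/2$. Then $f_k$ decays geometrically, and by (2.8) so does $\|d^k\|$. Hence $\{x^k\}$ converges R-linearly, and its limit is a zero of $\Phi$. □

**Remark 2.4.** The LCP $u\ge0$, $Mu+b\ge0$, $u^\top(Mu+b)=0$ is equivalent to (1.1) with $A=I+M$, $B=I-M$ and $u=|x|-x$. If $M+M^\top$ is positive semi-definite, then $\|(I-M)v\|\le\|(I+M)v\|$ for all $v$. Since $A$ and $B$ commute, $\|A^{-1}B\|\le1$. Thus Theorem 2.3 applies to every solvable monotone LCP.

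**Remark 2.5.** The conclusion of Theorem 2.3 also holds if $\rho(|S|)<1$, where $S=A^{-1}B$. Choose a positive matrix $H\ge|S|$ with $\rho(H)<1$ and with right and left Perron vectors $u,v$. Put $T=\mathbf{diag}(\sqrt{u_i/v_i})$. The vector $(\sqrt{u_iv_i})$ is both a right and a left Perron vector of $T^{-1}HT$, so
$$\|T^{-1}ST\|\le\|T^{-1}HT\|=\rho(H)<1.$$
The substitution $x=T\tilde x$ preserves the iteration and replaces $S$ by $T^{-1}ST$. Lemma 1.1 and Theorem 2.3 now apply.

The inexact method replaces (2.1) by a residual test.

**Algorithm 2.6 (IRGN).** Choose $\Omega\in\mathbb R^{n\times n}$, $\theta\in[0,1)$ and $x^0\in\mathbb R^n$. For $k=1,2,\dots$, take any $x^k$ such that
$$r^k:=[A+\Omega+BD(x^{k-1})]x^k-\Omega x^{k-1}-b\quad\text{satisfies}\quad\|r^k\|\le\theta\|F(x^{k-1})\|. \tag{2.12}$$

For $\theta=0$ this is Algorithm 2.1.

## 3 Convergence Analysis

In this section we write
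$$\vartheta=\frac{\theta}{1-\theta},\qquad F^k=F(x^k),\qquad P(z)=A+(1-z)\Omega\quad(z\in\mathbb C).$$
We identify a sequence $u$ with the formal series $\sum_{k\ge1}u^kz^k$. If a matrix function $H$ is analytic near the closed unit disc, then
$$\|Hu\|_N\le\max_{|z|=1}\|H(z)\|\;\|u\|_N. \tag{3.1}$$
This follows from Parseval's identity, because the first $N$ coefficients of $Hu$ depend only on $u^1,\dots,u^N$.

**Definition 3.1.** A *majorant* is a matrix $G\in\mathbb R^{n\times n}$ such that $\|\Omega u\|+2\|B\|\|u\|\le\|Gu\|$ for all $u\in\mathbb R^n$. A *filter pair* $(q,\phi(z))$ is either $(2/3,\,4-3z)$ or $(0,\,3)$.

**Lemma 3.2.** *Let $G$ be a majorant and $(q,\phi)$ a filter pair. Every sequence generated by Algorithm 2.6 satisfies*
$$\|\zeta\|_N\le\|\phi\xi\|_N,\qquad\|F\|_N\le\|r\|_N+\|Gd\|_N,\qquad\|r\|_N\le\vartheta\big(\|Gd\|_N+\|F^0\|\big).$$

*Proof.* For $q=2/3$ the first bound is Lemma 2.2. For $q=0$ we have $\xi=d$ and $\zeta^k=D(x^{k-1})d^k+\eta^{k-1}$, so it follows from (2.2).

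The second bound follows from $F^k=r^k-\Omega d^k+B\eta^k$ and (2.2). Finally, (2.12) gives $\|r\|_N\le\theta(\|F^0\|+\|F\|_N)$. Inserting the second bound yields the third. □

**Theorem 3.3.** *Let $P(z)$ be nonsingular for $|z|\le1$. Suppose that there are a majorant $G$, a filter pair $(q,\phi)$, and numbers $\lambda>0$ and $\gamma\in[0,1)$ such that, for all $|z|=1$,*
$$\Big(1+\frac{|1-z|^2}{\lambda|1-qz|^2}\Big)\Big(\|B\|^2|\phi(z)|^2\|P(z)^{-1}\|^2+\lambda\vartheta^2|1-qz|^2\|GP(z)^{-1}\|^2\Big)\le\gamma^2. \tag{3.2}$$
*Then the GAVE (1.1) has a unique solution $x^*$, and all matrices $A+\Omega+BD(x)$ are nonsingular. Every sequence generated by Algorithm 2.6 satisfies*
$$\big(\sigma_{\min}(A)-\|B\|\big)\|x^k-x^*\|\le\|F^k\|\le\sqrt K\,(1-1/K)^{k/2}\|F^0\|, \tag{3.3}$$
*where $\sigma_{\min}(A)>\|B\|$, and $K>1$ depends only on $\gamma,\lambda,\theta$ and an upper bound for $\max_{|z|=1}\|GP(z)^{-1}\|$.*

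*Proof.* By (3.2) and the maximum principle, $\|B\||\phi(z)|\|P(z)^{-1}\|<1$ on the closed unit disc, where also $|\phi|\ge1$. At $z=0$ this gives $\|B\|<\sigma_{\min}(A+\Omega)$, and hence the nonsingularity. At $z=1$ it gives $\|B\|<\sigma_{\min}(A)$. Lemma 1.1 then provides $x^*$, and the first inequality in (3.3) follows from $\||x|-|x^*|\|\le\|x-x^*\|$.

The vector $Ax^k+\Omega d^k+By^k-b$ equals $r^k$ for $k\ge1$ and $F^0$ for $k=0$. Taking differences and dividing by $1-qz$, we obtain
$$P\xi=-B\zeta+\frac{1-z}{1-qz}\,r-p,\qquad p=\frac{z}{1-qz}F^0,\qquad\|p\|_N\le2\|F^0\| .$$
Define
$$U=\begin{pmatrix}B\zeta\\ \sqrt\lambda\,r\end{pmatrix},\qquad W=\begin{pmatrix}\|B\|\phi\xi\\ \sqrt\lambda\,\vartheta Gd\end{pmatrix},$$
$$L=\begin{pmatrix}\|B\|\phi P^{-1}\\ \sqrt\lambda\,\vartheta(1-qz)GP^{-1}\end{pmatrix},\qquad R=\Big(-I,\ \ \frac{1-z}{\sqrt\lambda\,(1-qz)}I\Big).$$
Then $P\xi=RU-p$. Since $d=(1-qz)\xi$, we also have $W=L(RU-p)$.

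On the unit circle $\|R\|\ge1$, and (3.2) gives $\|L\|\|R\|\le\gamma$. By (3.1) and Lemma 3.2, respectively,
$$\|W\|_N\le\gamma\|U\|_N+2\|F^0\|,\qquad\|U\|_N\le\|W\|_N+\sqrt\lambda\,\vartheta\|F^0\| .$$
It follows that, for every $N$,
$$\|U\|_N\le\frac{2+\sqrt\lambda\,\vartheta}{1-\gamma}\|F^0\| .$$
Since $Gd=(1-qz)GP^{-1}(RU-p)$, inequality (3.1) bounds $\|Gd\|_N$ by a constant multiple of $\|F^0\|$. Lemma 3.2 then gives $\sum_{k\ge0}\|F^k\|^2\le K\|F^0\|^2$, with $K$ as stated.

Every tail of the sequence is again generated by Algorithm 2.6. So $\Sigma_k=\sum_{j\ge k}\|F^j\|^2$ satisfies
$$\Sigma_k\le K\|F^k\|^2=K(\Sigma_k-\Sigma_{k+1}).$$
Thus $\Sigma_{k+1}\le(1-1/K)\Sigma_k$, which proves (3.3). □

We can now prove the main result.

**Theorem 3.4.** *Let $a>\|B\|$ and $s=\|B\|/a$. Assume one of the following:*

1. *$\sigma_{\min}(A)\ge a$, and $\Omega=\omega A$ with $\omega\ge3$;*
2. *$A$ is symmetric, $\lambda_{\min}(A)\ge a$, and $\Omega=\omega aI$ with $\omega\ge3$;*
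3. *$\lambda_{\min}\big(\frac12(A+A^\top)\big)\ge a$, and $\Omega=\omega aI$ with $\omega\ge12$.*

*Put $\kappa=\omega(\omega+1)$ in cases 1 and 2, and $\kappa=\omega$ in case 3. Suppose that*
$$\frac{\theta}{1-\theta}<\frac1{\omega+2s}\sqrt{\frac{(\kappa-6-6s^2)(1-s^2)}{1+s^2}}. \tag{3.4}$$
*Then Algorithm 2.6 is well defined, and every sequence it generates converges R-linearly to the unique solution of the GAVE (1.1). The estimate (3.3) holds with $K$ depending only on $s$, $\omega$ and $\theta$.*

The right side of (3.4) is positive, since $\kappa\ge12$ and $s<1$.

*Proof.* In each case $P(z)$ is nonsingular for $|z|\le1$, because $\mathrm{Re}(1-z)\ge0$ there. As a majorant take $G=(\omega+2s)A$ in case 1 and $G=(\omega+2s)aI$ otherwise.

Let $|z|=1$ and $t=|1-z|^2=2\,\mathrm{Re}(1-z)$. We claim that
$$\|B\|^2\|P(z)^{-1}\|^2\le\frac{s^2}{1+\kappa t},\qquad\|GP(z)^{-1}\|^2\le\frac{(\omega+2s)^2}{1+\kappa t}. \tag{3.5}$$
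In case 1, $P(z)=(1+\omega(1-z))A$ and $|1+\omega(1-z)|^2=1+\kappa t$. In case 2, $P(z)$ is normal and its eigenvalues have modulus at least $a|1+\omega(1-z)|$. In case 3, the Hermitian part of $P(z)$ is at least $a(1+\omega t/2)I$, and $(1+\omega t/2)^2\ge1+\omega t$. This proves (3.5).

Use the filter pair $(2/3,\,4-3z)$, for which $|\phi(z)|^2=1+12t$ and $|1-qz|^2=(1+6t)/9$. Put $T=\vartheta(\omega+2s)$ and $\lambda=9\mu$. By (3.5), the left side of (3.2) is at most
$$\begin{aligned}&\frac1{1+\kappa t}\Big(1+\frac t{\mu(1+6t)}\Big)\Big(s^2(1+12t)+\mu T^2(1+6t)\Big)\\&\qquad\le\frac{s^2+\mu T^2+\big(12s^2+2s^2/\mu+6\mu T^2+T^2\big)t}{1+\kappa t}.\end{aligned}$$
By (3.4) we can choose $T_1>T$ with
$$6+6s^2+T_1^2\,\frac{1+s^2}{1-s^2}<\kappa. \tag{3.6}$$
Take $\mu=(1-s^2)/T_1^2$. Then $s^2+\mu T^2<1$, and the coefficient of $t$ in the last numerator is at most the left side of (3.6). Hence (3.2) holds with some $\gamma<1$. The numbers $\gamma$ and $\lambda$, and the bound on $\|GP^{-1}\|$ in (3.5), depend only on $s,\omega,\theta$. Theorem 3.3 completes the proof. □

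**Remark 3.5.** Take $\omega=4$ in case 1 or 2. Then $(\kappa-6-6s^2)/(1+s^2)>4$, so the right side of (3.4) exceeds $\frac13\sqrt{1-s^2}$. Every tolerance
$$\theta\le\tfrac14\sqrt{1-s^2} \tag{3.7}$$
is therefore admissible, whatever the dimension and the condition number of $A$.

For symmetric $A$ and $\Omega=\nu I$, take $a=\min\{\lambda_{\min}(A),\nu/3\}$ in case 2. This shows that the exact method converges whenever $\lambda_{\min}(A)>\|B\|$ and $\nu>3\|B\|$. In the same setting, [19, Theorem 3.7] requires $\lambda_{\min}(A)>3\|B\|+2\nu$.

The second filter pair shows that Theorem 3.3 covers every instance of (1.2).

**Corollary 3.6.** *For arbitrary $\Omega$, the hypotheses of Theorem 3.3 hold if*
$$(1-\theta)\sigma_{\min}(A)>2\|\Omega\|+(3+\theta)\|B\|. \tag{3.8}$$
*In particular, they hold under (1.2).*

*Proof.* Put $c=\sigma_{\min}(A)-2\|\Omega\|$ and $g=\|\Omega\|+2\|B\|$. Condition (3.8) is equivalent to $c>3\|B\|+2\vartheta g$. So $P(z)$ is nonsingular with $\|P(z)^{-1}\|\le1/c$ for $|z|\le1$.

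With $G=gI$ and the filter pair $(0,3)$, the left side of (3.2) is at most
$$(1+4/\lambda)(9\|B\|^2+\lambda\vartheta^2g^2)/c^2.$$
The infimum over $\lambda>0$ is $(3\|B\|+2\vartheta g)^2/c^2<1$. Finally, (1.2) implies (3.8) because $\|A\|\ge\sigma_{\min}(A)$. □

## 4 Examples

The following analytic examples limit further improvements. Each has $A=I$ and $\Omega=\omega I$, so it applies to both forms of relaxation in Theorem 3.4.

**Example 4.1 (the bound $1$ cannot be raised).** Let $\omega>0$ and $1<s<1+\omega$. The scalar equation $x-s|x|=-1$ has the solution $\bar x=1/(s-1)$. If $x^0>\bar x$, Algorithm 2.1 gives
$$x^k-\bar x=\Big(\frac{\omega}{\omega+1-s}\Big)^k(x^0-\bar x)\to\infty .$$

**Example 4.2 (the order of the tolerance).** Let $\omega>0$, $0<s<1$ and $c=\sqrt{1-s^2}$. Identify $\mathbb R^2$ with $\mathbb C$, and let $B$ be multiplication by $J-1$, where $J=c(c+\mathrm is)$. Then $\|B\|=s$. Choose $b$ so that $x^*=(1,1)^\top$.

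For $e=x-x^*$ with $|e|<1$, we have $D(x)=I$ and $F(x)=Je$. Take $0<|e^0|<1$ and set
$$e^k=\frac{|\omega+J|}{\omega+J}\,e^{k-1}.$$
The errors have constant modulus, and $r^k=(|\omega+J|-\omega)e^{k-1}$. Since $|\omega+J|^2=\omega^2+(2\omega+1)c^2$,
$$|r^k|\le\Big(1+\frac1{2\omega}\Big)c^2|e^{k-1}|=\Big(1+\frac1{2\omega}\Big)c\,|F(x^{k-1})| .$$
So this nonconvergent sequence satisfies (2.12) once $\theta\ge(1+\frac1{2\omega})\sqrt{1-s^2}$. In particular, for $s$ near $1$ the constant $1/4$ in (3.7) cannot be replaced by $9/8$.

**Example 4.3 (no $\omega<1$ suffices).** Let $0\le\omega<1$. We construct a cycle of Algorithm 2.1 with $\|B\|<1$. The use of a circulant matrix follows the cycling example for the GN method in [5].

Choose $n$ with $(1-1/n)(2-4/n)>\omega(\omega+1)$. Put $p_j=j(n-j)$ for $0\le j<n$. Let $g_j=p_j$, except that $g_1=-p_1$. Extend both sequences with period $n$, and write $\hat u(z)=\sum_{j=0}^{n-1}u_jz^j$.

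Let $z^n=1$, $z\ne1$ and $t=|1-z|^2\le4$. The quantity $2p_j-p_{j-1}-p_{j+1}$ equals $2-2n$ for $j\equiv0 \pmod n$ and $2$ otherwise. Hence
$$\hat p(z)=-\frac{2n}t,\qquad\hat g(z)=\hat p(z)-2(n-1)z=\hat p(z)\Big(1+\frac{n-1}n\,tz\Big),$$
and so
$$\frac{|\hat g(z)|^2}{|\hat p(z)|^2}=1+\Big(1-\frac1n\Big)\Big(2-\frac tn\Big)t>1+\omega(\omega+1)t=|1+\omega-\omega z|^2 .$$
These finitely many strict inequalities persist if we replace $p_0=g_0=0$ by the same small negative number. After this change, $g_j=\mathbf{sign}(p_{j-1})p_j$ for all $j$.

Let $B$ be the circulant matrix with $\widehat{Bu}(z)=\beta(z)\hat u(z)$ at the $n$-th roots of unity, where
$$\beta(1)=0,\qquad\beta(z)=-(1+\omega-\omega z)\hat p(z)/\hat g(z)\quad(z\ne1).$$
It is real because $\beta(\bar z)=\overline{\beta(z)}$, and $\|B\|=\max|\beta|<1$. The sequence
$$b_j=(1+\omega)p_j-\omega p_{j-1}+(Bg)_j$$
has $\hat b(z)=0$ for $z\ne1$, so it is constant. Since $B$ commutes with cyclic shifts, the vectors $x^k=(p_{j+k})_{j=0}^{n-1}$ satisfy (2.1). They form a cycle of period $n$.

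## 5 Concluding Remarks

With $\Omega=4A$ and a tolerance satisfying (3.7), the IRGN method converges globally on the whole class $\sigma_{\max}(B)<\sigma_{\min}(A)$. With exact solves it converges on all solvable equations with $\|A^{-1}B\|\le1$. These are convergence guarantees, and we do not claim that this relaxation is the fastest choice for a given problem.

By Theorem 3.4 and Example 4.3, the infimum of the $\omega\ge0$ for which the exact method with $\Omega=\omega A$ converges globally on the whole class of Lemma 1.1 lies in $[1,3]$. We have not determined its value.
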